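# What Can Be Salvaged from a Backdoored Model? Exact Limits of Secure Mitigation via Influence Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, De and Servedio [CDS26] used tolerant junta testing to remove backdoors from an ML model, in the framework of Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25], with a number of queries independent of the dimension $d$. We determine the exact limits of such mitigation for every Boolean target under the uniform distribution. Suppose the untrusted model has error $\varepsilon_0$. Repeatedly average out of the target any variable whose current influence is at most $2\varepsilon_0$, and call the surviving variables the *core*. We give a dimension-free mitigator that matches the best predictor on the core. We prove that securely doing better, on any target, takes $\Omega(\log d)$ trusted examples, the order that suffices for learning without the model. We also give a matching characterization for every budget of $O(d^t)$ statistical queries. Finally, for classes of sublinear total influence that are closed under restrictions and renaming, we show that dimension-free mitigation is possible if and only if the class is approximable by juntas.

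## 1 Introduction

A user who outsources the training of an ML model may receive one that is accurate on average but misbehaves on inputs of the developer's choosing. Such backdoors can be cryptographically undetectable [GKVZ22]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] showed that they can still be removed when the true labels have suitable algebraic structure, and noted that they knew no necessary and sufficient condition for this. Chen, De and Servedio [CDS26] then allowed arbitrary labels. Given a sufficiently accurate model, their mitigator competes with the best sparse hypothesis, using a number of queries independent of the dimension.

These results leave a basic question open:

> *For a given target, and an untrusted model with a given error, what is the best accuracy that can be securely recovered at less than the cost of retraining?*

We answer this question in the setting of [CDS26]. The answer is an explicit quantity, with matching upper and lower bounds for each individual target.

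**Setup.** The *target* is an unknown function $f:\{0,1\}^d\to\{\pm1\}$. The user can draw trusted examples $(\boldsymbol x,f(\boldsymbol x))$ with $\boldsymbol x$ uniform. We think of the target as a fixed function of $n$ variables, placed at unknown positions among $d\gg n$ coordinates.

**Backdoors.** The developer supplies a model $\tilde f$. It can be any Boolean function that disagrees with $f$ on at most an $\varepsilon_0$ fraction of inputs, where $0<\varepsilon_0\le 1/2$.

**The goal.** A *mitigator* uses $\tilde f$ and the examples to implement a new model $\boldsymbol g$. It has *security error* $s$ if the law of $\boldsymbol g$ is always within total variation distance $s$ of a *canonical distribution* determined by $f$ alone. As in [CDS26], security is required for every target, while accuracy may vary with the target. A mitigator is *dimension-free* if its numbers of examples and of queries to $\tilde f$ do not depend on $d$.

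### 1.1 Our results

For a set $S$ of variables, let $f_S=\mathbf E[f\mid x_S]$. The best predictor that reads only $S$ has error
$$\mathrm{opt}(f,S)=\tfrac12\big(1-\|f_S\|_1\big).$$
For real-valued $h$, let $I_j(h)=\frac14\mathbf E|h(\boldsymbol x)-h(\boldsymbol x^{\oplus j})|$, where $x^{\oplus j}$ is $x$ with bit $j$ flipped. For Boolean $h$ this is half the usual influence.

Start with $S$ equal to the set of all variables, and repeatedly delete any $j\in S$ with $I_j(f_S)\le\varepsilon_0$. The final set does not depend on the order of deletion. We call it the **$\varepsilon_0$-core** of $f$.

**Main theorem (informal version of Theorems 4 and 5).** *Fix any $f$ and $\varepsilon_0$, let $K$ be the $\varepsilon_0$-core of $f$, and let $\beta>0$.*

1. **Achievability:** *There is a dimension-free mitigator with arbitrarily small security error whose error on $f$ is at most $\mathrm{opt}(f,K)+\beta$.*
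2. **Optimality:** *Any mitigator with sufficiently small constant security error whose error on $f$ is at most $\mathrm{opt}(f,K)-\beta$ needs $\frac{\ln d}{2\varepsilon_0}-O(1)$ examples. This holds even if it has unlimited time and the whole truth table of $\tilde f$.*

Since $O(\log d)$ examples suffice to learn $f$ outright, going beyond the core costs as much as retraining, as a function of $d$.

Learning from so few examples can take time $d^{\Theta(n)}$, and avoiding this is a second aim of [CDS26]. We settle the corresponding question in the statistical query model. For each $t\ge0$ we define an *$(\varepsilon_0,t)$-core*, which is the core above when $t=0$.

**Second theorem (informal version of Theorem 6).** *For $t\ge1$, the best predictor on the $(\varepsilon_0,t)$-core can be matched securely with $O(d^t)$ statistical queries of constant tolerance. For all but finitely many $\varepsilon_0$, beating it takes $\Omega(d^{t+1})$ such queries.*

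**Discussion.** We describe four consequences.

*How accurate the model must be.* Let $\mathcal C_k$ be the $k$-juntas in a hypothesis class $\mathcal C$, and let $\mathcal C'_k$ be those that depend only on $x_1,\dots,x_k$. To come within $\beta$ of the best function in $\mathcal C_k$, [CDS26] assume $1/\varepsilon_0\ge\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|)$, and their security error is $\beta$. Our mitigator needs only $\varepsilon_0\le\beta/(2k)$, and it reaches security error $\delta$ at a cost polynomial in $\log(1/\delta)$. The order $\beta/k$ is optimal. More generally, at level $t$ the optimal worst-case error on $k$-juntas is
$$\Theta\big(\min\{1,\;k\varepsilon_0/(t+1)\}\big)$$
once $k$ is not too small (Corollary 14). Thus the model lowers the exponent of $d$ in junta learning from about $k$ to about $k\varepsilon_0/\beta$.

*A sharp threshold.* For majority on $n$ bits, every variable has $I_j\sim1/\sqrt{2\pi n}$. If $\varepsilon_0<I_j$, dimension-free mitigation achieves arbitrarily small error. If $\varepsilon_0\ge I_j$, it cannot beat random guessing.

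*Influential variables can be unusable.* Take $\varepsilon_0=1/200$ and $n$ large and odd. For $v\in\{0,1\}^6$ and $x,u\in\{0,1\}^n$, let
$$f(v,x,u)=\begin{cases}\mathrm{Maj}(x)&v\ne0^6,\\ \mathrm{Parity}(x)\,\mathrm{Maj}(u)&v=0^6.\end{cases}$$
The predictor $\mathrm{Maj}(x)$ is over $99\%$ accurate. Each $x_j$ has $I_j\ge1/128$, so it has constant influence in *every* admissible model. But the variables $u$ are deleted, then the variables $x$, and the core is empty. The optimal error is $1/2$.

*Juntas are necessary.* One might hope to escape these limits by asking for security only on a promised class, or by accepting security error $1/2$. Even then, the targets must be close to functions of their influential variables (Theorem 7). For classes such as subclasses of monotone functions or of halfspaces, it follows that dimension-free mitigation is possible exactly when the class is approximable by juntas (Corollary 15). For these classes, the approach of [CDS26] succeeds whenever any dimension-free approach does.

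### 1.2 Relation to Prior Work

The closest work is [CDS26]. Our first algorithm keeps its design, which is empirical risk minimization through the coordinate oracles of [DMN19, ITW21]. We add a certification step that uses trusted examples, whereas their mitigator needs examples only to validate $\tilde f$. That paper proves no lower bounds for local mitigation. [GSVV25, Section 5.2] show that for some families of distributions mitigation is no cheaper than learning, but do not characterize those families.

Alon and Weinstein [AW12] study exact local correction of juntas. They give an algorithm for juntas whose variables are all influential, and observe that majority on an unknown set of variables cannot be exactly corrected. Such observations do not rule out mitigation, since a canonical model may differ from the target. Gur et al. [GJK+24] verify junta learning with an untrusted prover. This certifies accuracy, but does not require a canonical output.

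When $\varepsilon_0=1/2$ the model is worthless. Our $(\varepsilon_0,t)$-core is then the set of variables reachable by "leaps" of size at most $t$, which governs statistical query learning of juntas [ABM23, JMS24]. Our second algorithm uses that leap search.

We also borrow the peeling construction of graph cores [Sei83], the recursion behind Beneš networks [Ben64], the Fourier method for statistical query lower bounds [BFJ+94], and the random thresholds of replicable learning [ILPS22].

**Limitations.** We treat uniform marginals and deterministic labels. The exact lower bounds assume security on all targets, with security error small in terms of $f$ and $\varepsilon_0$; for Theorem 5, inverse polynomial in $n/\varepsilon_0$ suffices. Theorem 7 drops these assumptions but has a weaker conclusion. The cost of our algorithms can be exponential in the size of the core, or worse for Theorem 6, whose constants are not explicit. Our computational lower bound applies only to statistical query algorithms.

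### 1.3 Technical Overview

**Recovering the core.** Every core variable keeps noticeable low-degree influence in every admissible $\tilde f$, so coordinate oracles for $\tilde f$ cover the core. They also cover other variables chosen by the developer. We use trusted examples to certify sets in which every variable is needed. The developer cannot conceal any certifiable set, so the collection of certified sets is canonical.

**Hiding a variable.** If $I_j(f)\le\varepsilon_0$, the developer can supply a model that ignores $x_j$. With few examples the user cannot locate $x_j$, so its effect looks like label noise. Hence two targets with the same average over $x_j$ must have nearly the same canonical predictions.

**Iterating.** The main difficulty is that this attack cannot simply be repeated. The developer's total budget is $\varepsilon_0$, and a variable deleted late in the peeling may be very influential in $f$ itself.

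We instead walk through a sequence of *targets*, with each step justified by one hiding attack. We represent $f_S$ by a Boolean function with auxiliary variables of tiny influence. A routing argument connects any two such representations by hiding attacks on the auxiliary variables. We can therefore pass to a representation in which $x_j$ has influence exactly $I_j(f_S)$, hide $x_j$, and continue. The walk ends at a target that ignores every variable of $f$ outside the core.

**Polynomial budgets.** With $d^t$ statistical queries, the user can search for $t$ hidden variables at a time. She can look for them in the labels and also in the locations of the model's *mistakes*. The developer must defeat both searches, and the cheapest way to do so is given by a linear program. This program defines the $(\varepsilon_0,t)$-core.

## A Preliminaries

### A.1 Notation

Norms, inner products and $\mathrm{dist}(f,g)=\Pr[f\ne g]$ refer to the uniform distribution. We set $\mathrm{sign}(0)=1$. Fourier notation follows [O'D14], and
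$$\mathbf{Inf}^{\le k}_j(h)=\sum_{T\ni j,\ |T|\le k}\widehat h(T)^2.$$

We write $\mathbf E_Zh$ for the average of $h$ over the variables in $Z$, and $h_S$ for its average over the variables outside $S$. Let $D_jh=h-\mathbf E_jh$, so that $I_j(h)=\frac12\|D_jh\|_1$. The operator $D_j$ is self-adjoint and does not increase the $L^1$ norm.

For a function $h$ on a variable set $V$ and an injection $\pi:V\to[d]$, let $h^\pi(x)=h((x_{\pi(v)})_{v\in V})$. Expectations over $\pi$ are over a uniform injection.

### A.2 Cores

A function $h$ is *$t$-blind on $Z$* if $\widehat h(T)=0$ whenever $1\le|T\cap Z|\le t$. Equivalently, every fixing of the variables outside $Z$ leaves a function with no Fourier weight on levels $1,\dots,t$. The condition is vacuous for $t=0$.

**Definition 1.** Let $\eta:\{0,1\}^S\to[-1,1]$ and $\emptyset\ne Z\subseteq S$. A *$t$-mask* of $Z$ for $\eta$ is a pair $(a,\nu)$ of functions on $\{0,1\}^S$ such that $a$ does not depend on $Z$, both $\eta$ and $\nu$ are $t$-blind on $Z$, and
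$$\tfrac12|\eta-a|\le\nu\le1-\tfrac12|\eta+a|\quad\text{pointwise.}\tag{1}$$
Let $\mathrm{cost}_t(\eta,Z)$ be the minimum of $\mathbf E\nu$ over all $t$-masks, or $\infty$ if there are none. A set $S$ is *$(\theta,t)$-stable* for $f$ if $\mathrm{cost}_t(f_S,Z)>\theta$ for every nonempty $Z\subseteq S$.

Condition (1) says exactly that there are $\pm1$-valued random variables $\boldsymbol y,\tilde{\boldsymbol y}$ with means $\eta,a$ that disagree with probability $\nu$. They represent the label and the model's prediction. In particular, $|a|\le1$ and $0\le\nu\le1$.

**Lemma 2.** *There is a $(\theta,t)$-stable set $\mathrm{core}_{\theta,t}(f)$ that contains all the others. It is reached by starting from all variables and repeatedly deleting from the current set $S$ any $Z$ with $\mathrm{cost}_t(f_S,Z)\le\theta$. A set $S$ is $(\theta,0)$-stable if and only if $I_j(f_S)>\theta$ for all $j\in S$.*

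*Proof.* Let $S\subseteq S'$, and let $Z\subseteq S'$ meet $S$. Condition (1) is convex in $(\eta,a,\nu)$, and averaging only deletes Fourier coefficients. So averaging a mask over $S'\setminus S$ gives
$$\mathrm{cost}_t(f_S,Z\cap S)\le\mathrm{cost}_t(f_{S'},Z).$$
Hence a set that can be deleted from $S'$ is disjoint from every stable subset of $S'$. It follows that unions of stable sets are stable, and that the deletion process stops at the largest one.

Any mask of a set containing $j$ satisfies
$$\mathbf E\nu\ge\tfrac12\|\eta-a\|_1\ge\tfrac12\|D_j(\eta-a)\|_1=I_j(\eta).$$
For $t=0$ and $Z=\{j\}$, equality is attained by $a=\mathbf E_j\eta$ and $\nu=\frac12|\eta-a|$. This proves the last claim. ∎

Irrelevant variables have cost zero, so the core of $f^\pi$ is the image under $\pi$ of the core of $f$.

### A.3 The mitigation model

A mitigator is a randomized algorithm that accesses $\tilde f$ and trusted data, and determines a Boolean function $\boldsymbol g$. The data are either $m$ examples or $Q$ adaptive *statistical queries* of tolerance $\tau$ [Kea98]. A statistical query is a function $q(x,y)\in[-1,1]$, which may depend on $\tilde f$. Any number within $\tau$ of $\mathbf E\,q(\boldsymbol x,f(\boldsymbol x))$ is a valid answer.

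A *local* mitigator outputs a randomized algorithm with oracle access to $\tilde f$. In that case $\boldsymbol g(x)$ denotes the algorithm's more likely output on $x$.

**Definition 3.** A mitigator is *$(\varepsilon_0,s)$-secure on $f$* if there is a distribution $\mathcal G^{\rm ideal}(f)$ such that, for every $\tilde f$ with $\mathrm{dist}(f,\tilde f)\le\varepsilon_0$ and every valid way of answering statistical queries, the law of $\boldsymbol g$ is within total variation distance $s$ of $\mathcal G^{\rm ideal}(f)$. It is *pointwise $(\varepsilon_0,s)$-secure* if this is required only of the single bit $\boldsymbol g(x^*)$, for each $x^*$.

Pointwise security is the weaker notion. It also covers mitigators that draw fresh data for each input.

Let $G_f(x)$ be the mean value at $x$ of a draw from $\mathcal G^{\rm ideal}(f)$. The expected error of that draw is
$$\mathrm{err}(f)=\tfrac12\big(1-\langle f,G_f\rangle\big).$$

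We now state our results formally.

**Theorem 4.** *Let $\mathcal C$ be closed under restrictions and renaming of variables. For all $k,\varepsilon_0,\beta,\delta$ there is a local mitigator with the following properties.*

1. **Efficiency:** *Its setup uses $M=\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|,\log(1/\delta))$ examples and queries, and time $d\cdot\mathrm{poly}(M^k,|\mathcal C'_k|)$. Each evaluation uses $\mathrm{poly}(k,1/\beta,\log(1/\delta))$ queries and no examples.*
2. **Security:** *It is $(\varepsilon_0,\delta)$-secure on every target. With probability at least $1-\delta$, its output computes $\boldsymbol g$ with failure probability at most $\delta$ on every input.*
3. **Accuracy:** *Every $g$ in the support of $\mathcal G^{\rm ideal}(f)$ lies in $\mathcal C_k$ and satisfies*
$$\mathrm{dist}(f,g)\le\mathrm{dist}(f,\mathcal C_k)+k\varepsilon_0+\beta.$$
*If $\mathcal C$ is the class of all Boolean functions, then also $\mathrm{dist}(f,g)\le\mathrm{opt}(f,S)+\beta$ for every $(\varepsilon_0+\beta,0)$-stable set $S$ with $|S|\le k$.*

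Stability is defined by finitely many strict inequalities. So $\mathrm{core}_{\varepsilon_0,0}(f)$ is $(\varepsilon_0+\beta,0)$-stable for all small $\beta$, and the next theorem matches Theorem 4 for every $f$ and $\varepsilon_0$.

**Theorem 5.** *Suppose a mitigator uses $m$ examples and is pointwise $(\varepsilon_0,s)$-secure on every target. Then for every $f:\{0,1\}^n\to\{\pm1\}$ with $n\le d$,*
$$\mathbf E_\pi\,\mathrm{err}(f^\pi)\ \ge\ \mathrm{opt}\big(f,\mathrm{core}_{\varepsilon_0,0}(f)\big)-\mathrm{poly}(n,1/\varepsilon_0)\left(s+\frac{e^{\varepsilon_0m}}{\sqrt d}\right).$$

**Theorem 6.** *Let $t\ge1$.*

1. *For all $k,\varepsilon_0,\xi,s$ there is a mitigator that is $(\varepsilon_0,s)$-secure on every target and makes $O(d^t)$ statistical queries of tolerance $\Omega(1)$, with constants independent of $d$. If $K=\mathrm{core}_{\varepsilon_0,t}(f)$ has size at most $k$, and $\xi$ is small enough in terms of $f,\varepsilon_0,t$, then $\mathrm{err}(f^\pi)\le\mathrm{opt}(f,K)+\xi$ for all $d$ and $\pi$.*
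2. *For every $f$ and $0\le\theta<\varepsilon_0$ there is a constant $C$, independent of $d$, such that the following holds. If a mitigator makes $Q$ statistical queries of tolerance $\tau$ and is pointwise $(\varepsilon_0,s)$-secure on every target, then*
$$\mathbf E_\pi\,\mathrm{err}(f^\pi)\ \ge\ \mathrm{opt}\big(f,\mathrm{core}_{\theta,t}(f)\big)-C\left(s+\frac{Q}{\tau^2d^{t+1}}+\frac1{\sqrt d}\right).$$

The two cores in Theorem 6 coincide for $\theta$ near $\varepsilon_0$, unless $\varepsilon_0$ is one of the finitely many numbers $\mathrm{cost}_t(f_S,Z)$.

**Theorem 7.** *Let $f:\{0,1\}^n\to\{\pm1\}$ and $J=\{j:I_j(f)>\varepsilon_0\}$. Suppose a mitigator uses $m$ examples, is $(\varepsilon_0,s)$-secure on every $f^\pi$ for some $s<1$, and has $\mathbf E_\pi\mathrm{err}(f^\pi)\le\beta$. Then*
$$\mathrm{opt}(f,J)\le\frac1{1-s}\left(2\beta+e^{\varepsilon_0m}\sqrt{\frac n{d-n+1}}\right).$$

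None of the lower bounds restricts running time or access to $\tilde f$.

## B Tools from tolerant junta testing

We use one result from earlier work.

**Lemma 8** ([CDS26, Lemma 5], building on [DMN19, Lemma 3.6])**.** *There is an algorithm that, given queries to a Boolean function $F$ on $\{0,1\}^d$ and parameters $k,\alpha,\delta$, outputs a randomized oracle algorithm $\mathcal A^F$. With probability at least $1-\delta$ there is an ordered set*
$$R\supseteq\{j:\mathbf{Inf}_j^{\le k}(F)\ge\alpha\},\qquad |R|\le r=\mathrm{poly}(k,1/\alpha,\log(1/\delta)),$$
*such that on every input $x$, $\mathcal A^F$ returns $x_R$ with probability at least $0.9$. The construction, and each run of $\mathcal A^F$, use $\mathrm{poly}(k,1/\alpha,\log(1/\delta))$ queries and time $d\cdot\mathrm{poly}(k,1/\alpha,\log(1/\delta))$.*

The algorithm does not learn the names of the coordinates in $R$. Taking the most frequent answer over $O(\log(1/\zeta))$ runs reduces the failure probability $0.1$ to $\zeta$. We always apply the lemma to $\tilde f$ itself.

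## C A local mitigator for the core

This section proves Theorem 4. Put $\gamma=\beta/(k+1)$. For $|S|\le k$, let $\mathcal C[S]$ be the set of members of $\mathcal C$ that depend only on $S$. For $j\in S$, define
$$\mathrm{adv}_j(S)=\max_{h\in\mathcal C[S]}\tfrac12\mathbf E[f\cdot D_jh].$$
Since $\mathbf E[f\cdot D_jh]=\mathbf E[D_jf_S\cdot h]$, we have $\mathrm{adv}_j(S)\le I_j(f_S)$. Equality holds when $\mathcal C$ contains all Boolean functions.

> **Algorithm 1.**
> 1. Apply Lemma 8 to $\tilde f$ with $\alpha=\gamma^2/4$ and failure probability $\delta/4$. Let $R$ be the resulting implicit set.
> 2. Draw $m$ examples. Read their $R$-coordinates using $\mathcal A^{\tilde f}$, with failure probability $\delta/(4m)$ per example.
> 3. Call $S\subseteq R$ with $|S|\le k$ *certified* if the empirical version of $\mathrm{adv}_j(S)$ exceeds $\varepsilon_0+\gamma/2$ for every $j\in S$. The empty set is certified.
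> 4. Among the functions in $\bigcup_{S\text{ certified}}\mathcal C[S]$ of least empirical error, choose $\boldsymbol g$ uniformly.
> 5. Output the algorithm that, on input $x^*$, reads $x^*_R$ with failure probability $\delta$ and evaluates $\boldsymbol g$.

Closure under renaming allows steps 3 and 4 to be carried out without knowing the names of the coordinates.

### C.1 Efficiency

Call the sample *good for $R$* if, for all $S\subseteq R$ with $|S|\le k$, all $h\in\mathcal C[S]$ and all $j\in S$, the empirical means of $\mathbf 1[h(x)\ne y]$ and of $\frac12yD_jh(x)$ are within $\gamma/4$ of their expectations. (For $S=\emptyset$, only the first mean is involved.)

There are at most $(k+1)(r+1)^k|\mathcal C'_k|$ such means. By Hoeffding's inequality, for
$$m=O\Big(\gamma^{-2}\log\big((k+1)(r+1)^k|\mathcal C'_k|/\delta\big)\Big),$$
the sample is good for any fixed set of size at most $r$ with probability at least $1-\delta/4$. The efficiency claims follow from Lemma 8 and exhaustive search.

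### C.2 Canonicalization and accuracy

Let $H$ be the union of all $S\subseteq[d]$ such that $|S|\le k$ and $\mathrm{adv}_j(S)>\varepsilon_0+\gamma/4$ for every $j\in S$. This set depends only on $f$.

We claim that $H\subseteq R$ whenever step 1 succeeds. For $S$ and $j$ as above, the bound $\|f-\tilde f\|_1\le2\varepsilon_0$ gives
$$\sqrt{\mathbf{Inf}^{\le k}_j(\tilde f)}\ \ge\ \|D_j\tilde f_S\|_2\ \ge\ \|D_j\tilde f_S\|_1\ \ge\ 2I_j(f_S)-2\varepsilon_0\ >\ \gamma/2.$$
This proves the claim, and in particular $|H|\le r$.

Define $\mathcal G^{\rm ideal}(f)$ by running steps 3 and 4 with $H$ in place of $R$, on a sample conditioned to be good for $H$.

Suppose $|S|\le k$ and $\mathrm{adv}_j(S)>\varepsilon_0+\gamma$ for all $j\in S$. Then $S\subseteq H$ and $S$ is certified in the ideal run. So every canonical $g$ satisfies
$$\mathrm{dist}(f,g)\le\mathrm{dist}(f,\mathcal C[S])+\gamma/2.\tag{2}$$
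This proves the accuracy claim for stable sets.

For the other claim we adapt the restriction argument of [CDS26, Lemma 6]. Start with an optimal $h\in\mathcal C_k$, and let $S$ be its set of variables. Suppose $\mathrm{adv}_j(S)\le\varepsilon_0+\gamma$ for some $j\in S$. The two restrictions of $h$ at $x_j$ have average error
$$\mathrm{dist}(f,h)+\tfrac12\mathbf E[f\cdot D_jh]\le\mathrm{dist}(f,h)+\varepsilon_0+\gamma.$$
Replace $h$ by the better restriction and delete $j$ from $S$. After at most $k$ such steps, (2) applies. The total excess error is at most $k(\varepsilon_0+\gamma)+\gamma/2\le k\varepsilon_0+\beta$.

### C.3 Security

The sample is independent of $R$. So with probability at least $1-3\delta/4$, step 1 succeeds, all reads in step 2 are correct, and the sample is good for $R$.

On this event, every certified $S\subseteq R$ has $\mathrm{adv}_j(S)>\varepsilon_0+\gamma/4$ for all $j\in S$, and hence lies in $H$. Since also $H\subseteq R$, steps 3 and 4 have the same candidates and the same minimizers whether they are run on $R$ or on $H$.

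Conditioning the ideal sample to be good changes its law by at most $\delta/4$. So the total variation distance is at most $\delta$. The evaluation guarantee holds whenever step 1 succeeds. This proves Theorem 4. ∎

## D Mitigation with statistical queries

This section proves part 1 of Theorem 6.

For nonempty $S$, let $\mathcal K_S$ be the set of $\eta:\{0,1\}^S\to[-1,1]$ for which some nonempty $Z\subseteq S$ has an *approximate mask*. This is a pair $(a,\nu)$ that satisfies (1), has $\mathbf E\nu\le\varepsilon_0$, and obeys
$$|\widehat a(T)|\le\xi\ \text{ if }T\cap Z\ne\emptyset,\qquad |\widehat\eta(T)|,\,|\widehat\nu(T)|\le\xi\ \text{ if }1\le|T\cap Z|\le t.$$
The set $\mathcal K_S$ is a nonempty finite union of polytopes. Let $\mu(S)$ be the $L^\infty$ distance from $f_S$ to $\mathcal K_S$.

**Canonicalization and accuracy.** Draw $\boldsymbol\lambda\in[\xi,2\xi]$ and $\boldsymbol\lambda'\in[-\xi,\xi]$ uniformly and independently. Let $\boldsymbol H$ be the union of all nonempty $S\subseteq[d]$ with $|S|\le k$ and $\mu(S)>\boldsymbol\lambda$. The canonical model is $\mathrm{sign}(f_{\boldsymbol H}-\boldsymbol\lambda')$. It differs from $\mathrm{sign}(f_{\boldsymbol H})$ only where $|f_{\boldsymbol H}|\le\xi$, so its error is at most $\mathrm{opt}(f,\boldsymbol H)+\xi$.

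If the core $K$ is nonempty, then $\mu(K)>2\xi$ for all small $\xi$. Otherwise, along a sequence $\xi\to0$, we could choose convergent approximate masks with a common $Z$. Their limit would be a $t$-mask for $f_K$ of cost at most $\varepsilon_0$, contradicting stability. Thus $K\subseteq\boldsymbol H$, which proves the accuracy claim.

The algorithm uses a tolerance $\tau\le\xi/4$, fixed below. Write $\omega=\mathbf 1[f\ne\tilde f]$. Each Fourier coefficient of $f$ or of $\omega$ is a statistical query.

> **Algorithm 2.**
> 1. Apply Lemma 8 to $\tilde f$ with $\alpha=\xi^2$. Find the names of the coordinates in $R$ by reading the $\lceil\log_2d\rceil$ strings whose $i$-th entries spell $i-1$ in binary. Allow total failure probability $s/2$.
> 2. Estimate $\widehat f(T)$ and $\widehat\omega(T)$ for all $T$ with $|T|\le k$ and $1\le|T\setminus R|\le t$. If some estimate exceeds $\xi/2$ in absolute value, add the variables of one such $T$ to $R$ and repeat.
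> 3. Estimate all Fourier coefficients of $f_R$. Run the canonical procedure with these estimates, considering only sets $S\subseteq R$.

**Efficiency.** Each addition in step 2 uses a new Fourier coefficient of $f$ or $\omega$ of magnitude at least $\xi/4$. By Parseval's identity there are at most $32/\xi^2$ additions. So $|R|\le r'$ for some $r'$ independent of $d$ and $\tau$, and there are $O(d^t)$ statistical queries.

**Security.** Suppose step 1 succeeds. We claim that after step 2, $\mu(S)=0$ whenever $|S|\le k$ and $S\not\subseteq R$.

Take $Z=S\setminus R$, $a=\tilde f_S$ and $\nu=\omega_S$. The triple $(f,\tilde f,\omega)$ satisfies (1), so its average $(f_S,a,\nu)$ does too. Also $\mathbf E\nu\le\varepsilon_0$. If $T\subseteq S$ meets $Z$, it contains a variable that step 1 did not select, so $|\widehat a(T)|\le\xi$. The bounds on $\widehat f(T)$ and $\widehat\nu(T)$ hold because step 2 has stopped. So $f_S\in\mathcal K_S$, as claimed.

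Restricting to $S\subseteq R$ therefore does not change $\boldsymbol H$. For these sets, every value of $f_S$, and hence $\mu(S)$, is estimated to within $2^{r'}\tau$.

The real and canonical outputs can differ only if $\boldsymbol\lambda$ is that close to one of at most $2^{r'}$ values $\mu(S)$, or $\boldsymbol\lambda'$ is that close to one of at most $2^{r'}$ values of $f_{\boldsymbol H}$. This has probability at most $3\cdot4^{r'}\tau/\xi$, which is at most $s/2$ for a suitable constant $\tau$. ∎

There are only constantly many rounds of statistical queries. So the algorithm can also be run from $O(\log d)$ examples, in time $\tilde O(d^t)$.

## E Optimality of the core

We prove Theorem 5 and part 2 of Theorem 6 together. For Theorem 5, put $t=0$ and $\theta=\varepsilon_0$.

We enlarge the variable set $[n]$ of $f$ to a set $V$ by adding:

- a set $A$ of $\lceil\log_2(1/\varepsilon_0)\rceil$ *address* variables;
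- $2N$ disjoint blocks of $t+1$ variables each.

The XOR of a block is called a *wire*. The wires form two groups $U,U'$ of size $N$, with values $u,u'\in\{0,1\}^N$. For $t=0$ we take $N=\max\{n,\lceil4/\varepsilon_0^2\rceil\}$. For $t\ge1$, $N$ is a large constant independent of $d$. We may assume $d\ge|V|$, since otherwise both bounds are trivial.

For Boolean functions $\phi,\phi'$ on $V$, define the pseudometric
$$\rho(\phi,\phi')=\mathbf E_\pi\big\|G_{\phi^\pi}-G_{(\phi')^\pi}\big\|_1.$$

### E.1 Hiding a set of variables

Given $B\subseteq V$, write $\pi=(\sigma,b)$, where $\sigma$ and $b$ are the restrictions of $\pi$ to $V\setminus B$ and to $B$. Given $\sigma$, the map $b$ is a uniform injection into the $d'=d-|V|+|B|$ remaining coordinates. Note that $|B|/d'\le|V|/d$.

**Lemma 9.** *Fix $\sigma$ and $p\ge1$. Let $q$ on $\{0,1\}^d$ and $h$ on $\{0,1\}^V$ have $L^2$ norm at most $1$, and suppose $\widehat h(T)=0$ whenever $|T\cap B|<p$. Then $\mathbf E_b\langle q,h^\pi\rangle^2\le(|V|/d)^p$.*

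*Proof.* By Cauchy–Schwarz,
$$\langle q,h^\pi\rangle^2\le\sum_{|T\cap B|\ge p}\widehat q(\pi(T))^2.$$
A fixed set $Y\subseteq[d]$ occurs as $\pi(T)$ in this sum only if it has at least $p$ elements outside the image of $\sigma$, all lying in the image of $b$. This has probability at most $(|B|/d')^p$. Now sum over $Y$ and use Parseval's identity. ∎

**Definition 10.** Boolean functions $\phi,\phi'$ on $V$ are *neighbors* if, for some $B\subseteq V$, both are $t$-blind on $B$, they have the same average $\psi=\mathbf E_B\phi=\mathbf E_B\phi'$, and $\frac12(1-\|\psi\|_1)\le\varepsilon_0$. For $t=0$ we also require that $\psi$ take values in $\{0,\pm1\}$.

**Lemma 11.** *Neighbors satisfy $\rho(\phi,\phi')\le\Delta$, where*
$$\Delta=\begin{cases}4s+2|V|e^{\varepsilon_0m}/\sqrt d&\text{for Theorem 5},\\ 4s+4Q\tau^{-2}(|V|/d)^{t+1}&\text{for Theorem 6}.\end{cases}$$

*Proof.* The function $\mathrm{sign}(\psi)$ is at distance $\frac12(1-\|\psi\|_1)\le\varepsilon_0$ from both $\phi$ and $\phi'$. Fix $\sigma$ and an input $x^*$. Give the mitigator the model $\mathrm{sign}(\psi)^\pi$, which does not depend on $b$.

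Let $o_b$ be its expected output at $x^*$ when the target is $\phi^\pi$. Let $o_0$ be its expected output on *null data*, whose labels are random with conditional mean $\psi^\pi(x)$. (On data that no target could produce, define its output arbitrarily.) The number $o_0$ does not depend on $b$, and is the same for $\phi$ and $\phi'$.

Security gives $|G_{\phi^\pi}(x^*)-o_b|\le2s$. So it suffices to prove $\mathbf E_b|o_b-o_0|\le(\Delta-4s)/2$, apply the same bound to $\phi'$, and average over $\sigma$ and $x^*$.

*Examples.* Let $P$ be the number of examples on which $\psi^\pi=0$. The likelihood ratio of the real sample to the null sample is
$$\Lambda_b=2^P\cdot\mathbf 1[\phi^\pi\text{ agrees with all labels}].$$
Under the null law $\mathbf E_0$, condition on the labels and on the coordinates in the image of $\sigma$. Then $P$ is fixed, and $\Lambda_b$ has mean $1$ and depends only on the coordinates in the image of $b$. Consequently,
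$$\mathbf E_0\Lambda_b^2=\mathbf E_02^P=(1+\Pr[\psi=0])^m\le e^{2\varepsilon_0m}.\tag{3}$$
Moreover, $\Lambda_b-1$ and $\Lambda_{b'}-1$ are orthogonal whenever $b$ and $b'$ have disjoint images.

Two independent choices of $b$ overlap with probability at most $|B|^2/d'\le|V|^2/d$. Let $c_b=\mathrm{sign}(o_b-o_0)$. Since the mitigator's output is bounded by $1$,
$$\mathbf E_b|o_b-o_0|\le\Big(\mathbf E_0\big[\big(\mathbf E_b\,c_b(\Lambda_b-1)\big)^2\big]\Big)^{1/2}\le\frac{|V|e^{\varepsilon_0m}}{\sqrt d}.$$

*Statistical queries.* In the null run, answer each query exactly. In the real run, give the null answer whenever it is valid, and the true answer otherwise. Once the mitigator's coins are fixed, the null run makes a fixed list of $Q$ queries.

Write one of them as $q_0(x)+yq_1(x)$, where $|q_1|\le1$. Its true and null values differ by $\langle q_1,(\phi-\psi)^\pi\rangle$. By blindness, Lemma 9 applies to $h=\phi-\psi$ with $p=t+1$.

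By Markov's inequality and a union bound, the two runs are identical except with probability $Q\tau^{-2}(|V|/d)^{t+1}$ over $b$. Their outputs differ by at most $2$, which gives the required bound. ∎

### E.2 Changing the implementation

An *implementation* of $\eta:\{0,1\}^n\to[-1,1]$ is a Boolean function $\phi(x,u,u')$ such that $\mathbf E_{u,u'}\phi=\eta$ and $I_w(\phi)\le\varepsilon_0/2$ for every wire $w$. The influences of the variables $x$ are unrestricted, and can differ greatly between implementations of the same function.

**Lemma 12.** *Any two implementations of the same function satisfy $\rho(\phi,\phi')\le8N\Delta/\varepsilon_0$.*

*Proof.* A *move along a wire $w$* replaces a Boolean function of $(x,u,u')$ by another one with the same average over $w$. We first show that if $\mathbf E_W\phi=\mathbf E_W\phi'$ for a set $W$ of wires, then $2|W|$ moves lead from $\phi$ to $\phi'$.

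This is trivial for $W=\emptyset$. Otherwise choose $w\in W$. For each setting of everything outside $W$, both functions take the value $+1$ the same number $c$ of times on $\{0,1\}^W$. By swapping values across suitable $w$-edges, we can put $\lceil c/2\rceil$ of these on the side $w=0$ and $\lfloor c/2\rfloor$ on the side $w=1$. Doing this for all settings at once costs one move for $\phi$ and one for $\phi'$. The resulting functions have the same average over $W\setminus\{w\}$, and induction applies.

We obtain a sequence $\phi=\phi_0,\dots,\phi_{4N}=\phi'$ of moves. Its intermediate functions may have large wire influences, so we carry it out at one address at a time.

Order the addresses in $\{0,1\}^A$. For each address $z$ and each $i$, consider the hybrid function that equals $\phi'$ at addresses before $z$, equals $\phi_i$ at $z$, and equals $\phi$ at addresses after $z$. In every hybrid, every wire has
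$$I_w\le\varepsilon_0/2+2^{-|A|}/2\le\varepsilon_0.$$

Consecutive hybrids have the same average $\psi$ over some wire $w$. Let $B$ be the block of $w$. Both hybrids are $t$-blind on $B$, because they depend on it only through an XOR of $t+1$ variables. Also $\psi$ takes values in $\{0,\pm1\}$, and $\frac12(1-\|\psi\|_1)=I_w\le\varepsilon_0$. So consecutive hybrids are neighbors.

There are $4N\cdot2^{|A|}\le8N/\varepsilon_0$ steps in all, and Lemma 11 completes the proof. ∎

### E.3 One peeling step

Order $\{0,1\}^N$ by Hamming weight, breaking ties arbitrarily. For $v\in[-1,1]$ such that $2^N(1+v)/2$ is an integer, let $\mathrm{Thr}(v,u)$ be $+1$ on the first $2^N(1+v)/2$ strings $u$ and $-1$ on the rest. Then
$$\mathbf E_u\mathrm{Thr}(v,u)=v,\qquad\Pr_u[\mathrm{Thr}(v,u)\ne\mathrm{Thr}(v',u)]=\tfrac12|v-v'|.\tag{4}$$
All edges on which $\mathrm{Thr}(v,\cdot)$ changes value touch a single Hamming layer. A layer has measure at most $1/\sqrt N$, so $I_w(\mathrm{Thr}(v,\cdot))\le1/\sqrt N$ for every $w$.

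**Lemma 13.** *Let $\eta=f_S$ and $\emptyset\ne Z\subseteq S\subseteq[n]$. Suppose that either $t=0$, $Z=\{j\}$ and $I_j(\eta)\le\varepsilon_0$, or $t\ge1$, $\mathrm{cost}_t(\eta,Z)<\varepsilon_0$ and $N$ is sufficiently large. Then there are neighbors $\phi,\phi'$ implementing $f_S$ and $f_{S\setminus Z}$ respectively, such that $\phi'$ depends on no variable of $[n]$ outside $S\setminus Z$.*

*Proof for $t=0$.* The values of $(1+\eta)/2$ are multiples of $2^{-n}$, so we can define $\phi=\mathrm{Thr}(\eta(x),u)$. Obtain $\phi'$ from $\phi$ by replacing $x_j$ with the unbiased bit $(1-\mathrm{Thr}(0,u'))/2$.

In both functions every wire has $I_w\le1/\sqrt N\le\varepsilon_0/2$. So they implement $\eta$ and $\mathbf E_j\eta$. For $B=\{j\}\cup U'$, both have the average $\psi=\mathbf E_j\phi$, which takes values in $\{0,\pm1\}$. By (4),
$$\tfrac12(1-\|\psi\|_1)=I_j(\phi)=I_j(\eta)\le\varepsilon_0.$$

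*Proof for $t\ge1$.* We first construct a power of two $L$ and functions $\psi_1,\dots,\psi_L:\{0,1\}^S\to[-1,1]$. They will be $t$-blind on $Z$, take dyadic rational values, and satisfy
$$\frac1L\sum_l\psi_l=\eta,\qquad\frac1L\sum_l\tfrac12\big(1-\|\mathbf E_Z\psi_l\|_1\big)<\varepsilon_0.\tag{5}$$

Take a mask $(a,\nu)$ of cost less than $\varepsilon_0$, with its associated random variables $\boldsymbol y,\tilde{\boldsymbol y}$. Work separately for each fixing of $x_{S\setminus Z}$. Then $p=\Pr[\tilde{\boldsymbol y}=1]=(1+a)/2$ is a constant.

If $p\in\{0,1\}$, take every $\psi_l=\eta$, and note that $\frac12(1-|\mathbf E_Z\eta|)\le\mathbf E_Z\nu$. Otherwise put
$$\psi^\pm=\mathbf E[\boldsymbol y\mid x,\ \tilde{\boldsymbol y}=\pm1]=\frac{\eta\pm(1-2\nu)}{1\pm a}.$$
These functions are $t$-blind on $Z$, take values in $[-1,1]$, and satisfy $\eta=p\psi^++(1-p)\psi^-$. Moreover,
$$\frac p2\big(1-|\mathbf E_Z\psi^+|\big)+\frac{1-p}2\big(1-|\mathbf E_Z\psi^-|\big)\le\frac p2\big(1-\mathbf E_Z\psi^+\big)+\frac{1-p}2\big(1+\mathbf E_Z\psi^-\big)=\mathbf E_Z\nu.$$

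We round this decomposition in three steps.

1. Where $|\eta|=1$, we have $\psi^\pm=\eta$. Replace $\psi^\pm$ by $(1-\zeta)\psi^\pm+\zeta\eta$ for a small $\zeta>0$, so that $|\psi^\pm|<1$ everywhere else.
2. Take $\lfloor pL\rfloor$ copies of $\psi^+$ and $L-\lfloor pL\rfloor$ copies of $\psi^-$. Add $(p-\lfloor pL\rfloor/L)(\psi^+-\psi^-)$ to each copy, which restores the average $\eta$.
3. Consider the $L$-tuples that are blind, have average $\eta$, and equal $\eta$ wherever $|\eta|=1$. They form a rational affine space containing the dyadic point $(\eta,\dots,\eta)$, so dyadic points are dense in it. Move to a nearby dyadic point.

Choose $\zeta$ small, then $L$ large and common to all fixings, and then the last perturbation small. All values stay in $[-1,1]$, and the cost changes by an arbitrarily small amount. This gives (5).

Now split the ordered cube $\{0,1\}^N$ into $L$ equal intervals, and let $l(u)$ be the index of the interval containing $u$. Define
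$$\phi=\mathrm{Thr}\big(\psi_{l(u)}(x),u'\big),\qquad\phi'=\mathrm{Thr}\big((\mathbf E_Z\psi_{l(u)})(x),u'\big).$$
The index $l(u)$ is determined by $L-1$ threshold functions, so every wire has $I_w\le L/\sqrt N$. For large $N$, these are implementations of $\eta$ and $\mathbf E_Z\eta$.

Let $B$ consist of $Z$ and the blocks of $U'$. Both functions have the $B$-average $\mathbf E_Z\psi_{l(u)}$, which satisfies the bound in Definition 10 by (5).

It remains to check blindness. A set with a nonzero Fourier coefficient that meets a block of $U'$ contains the whole block, and so has more than $t$ elements in $B$. The other coefficients are those of $\psi_{l(u)}$ or of $\mathbf E_Z\psi_{l(u)}$, both of which are $t$-blind on $Z$. Hence $\phi$ and $\phi'$ are neighbors. ∎

### E.4 Completing the proof

By Lemma 2, we can pass from $[n]$ to $K=\mathrm{core}_{\theta,t}(f)$ by at most $n$ deletions of the kind treated in Lemma 13.

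The function $f$ implements itself. For each deletion, use Lemma 12 to pass from the current implementation to the function $\phi$ of Lemma 13, and then use Lemma 11 to pass to $\phi'$. We end at a function $\phi_*$ that does not depend on $[n]\setminus K$ and satisfies
$$\rho(f,\phi_*)\le n(8N/\varepsilon_0+1)\Delta.$$

Take $B=[n]\setminus K$. The target $\phi_*^\pi$, and therefore $G_{\phi_*^\pi}$, depends only on $\sigma$. Lemma 9, applied with $p=1$ and $h=f-f_K$, gives
$$\mathbf E_\pi\langle f^\pi,G_{\phi_*^\pi}\rangle\le\|f_K\|_1+\sqrt{|V|/d}.$$
It follows that
$$\mathbf E_\pi\mathrm{err}(f^\pi)\ \ge\ \mathrm{opt}(f,K)-\tfrac12\sqrt{|V|/d}-\tfrac n2(8N/\varepsilon_0+1)\Delta.$$
For $t=0$, both $N$ and $|V|$ are $O(n+1/\varepsilon_0^2)$, which proves Theorem 5. For $t\ge1$ they are independent of $d$, which proves part 2 of Theorem 6. ∎

## F Proof of Theorem 7

Fix $i\notin J$. Let $\mathcal T_i$ be the family of sets $T\subseteq[n]$ whose smallest element outside $J$ is $i$. Define nonnegative numbers $w_i$ and $v_i=v_i(g,\pi)$ by
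$$w_i^2=\sum_{T\in\mathcal T_i}\widehat f(T)^2,\qquad v_i^2=\sum_{T\in\mathcal T_i}\widehat g(\pi(T))^2.$$

Run the mitigator on the target $f^\pi$ with the admissible model $\mathrm{sign}(\mathbf E_if)^\pi$. We use the notation of Lemma 11, with $V=[n]$ and $B=\{i\}$. For fixed $g$ and $\sigma$, the sets $\pi(T)$ are distinct for distinct pairs $(T,b)$. So $\sum_bv_i^2\le1$ by Parseval's identity. Since $\Lambda_b\le2^P$, (3) gives
$$\mathbf E_{\rm real}\,v_i^2=\mathbf E_\sigma\mathbf E_0\Big[\frac1{d-n+1}\sum_b\Lambda_bv_i^2\Big]\le\kappa:=\frac{e^{2\varepsilon_0m}}{d-n+1}.$$

The quantity $(w_i-v_i)_+^2$ lies in $[0,w_i^2]$ and is at least $w_i^2-2w_iv_i$. Applying security for each $\pi$ and averaging, we get
$$\mathbf E_{\rm ideal}(w_i-v_i)_+^2\ge(1-s)w_i^2-2w_i\sqrt\kappa.$$

The ideal distribution is the same for all $i$. The families $\mathcal T_i$ are disjoint, so
$$4\,\mathrm{dist}(f^\pi,g)=\|f^\pi-g\|_2^2\ge\sum_i(w_i-v_i)_+^2.$$
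Taking expectations and using $\sum_iw_i\le\sqrt n$ yields
$$4\beta\ge(1-s)\sum_iw_i^2-2\sqrt{n\kappa}.$$
Finally, $\sum_iw_i^2=1-\|f_J\|_2^2\ge1-\|f_J\|_1=2\,\mathrm{opt}(f,J)$. ∎

## G Consequences

**Corollary 14.** *Let $t\ge0$ and $k\ge2(t+1)+2\log_2(1/\varepsilon_0)$. Then*
$$\min\Big\{\frac12,\ \frac{k\varepsilon_0}{4(t+1)}\Big\}\ \le\ \max_{k\text{-juntas }f}\mathrm{opt}\big(f,\mathrm{core}_{\varepsilon_0,t}(f)\big)\ \le\ \frac{2k\varepsilon_0}{t+1}.$$
*The lower bound already holds for $\mathrm{core}_{\theta,t}$ with some $\theta<\varepsilon_0$.*

*Proof.* For the upper bound, peel from the $k$ variables of $f$. Deleting a set $Z$ with $|Z|\le t$ does not change $\eta=f_S$, by blindness. For any other deletion, with mask $(a,\nu)$,
$$\|\mathbf E_Z\eta\|_1\ge\mathbf E[\eta\cdot\mathrm{sign}(a)]\ge\|\eta\|_1-2\|\eta-a\|_1\ge\|\eta\|_1-4\varepsilon_0.$$
So each of these at most $k/(t+1)$ deletions increases $\mathrm{opt}$ by at most $2\varepsilon_0$.

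For the lower bound, let $\ell$ be the least integer with $\theta:=2^{-\ell-1}<\varepsilon_0$. Then $\theta\ge\varepsilon_0/2$ and $\ell\le\log_2(1/\varepsilon_0)$. Use $\ell$ address bits and
$$c=\min\{2^\ell,\ \lfloor(k-\ell)/(t+1)\rfloor\}$$
disjoint blocks of $t+1$ variables. At the $i$-th address, for $i\le c$, let $f$ be the parity of block $i$. At the other addresses let $f=1$.

Block $i$ has a $t$-mask of cost $\theta$: let $a$ be the average of $f$ over the block, and let $\nu=\frac12\mathbf 1[\text{address}=i]$. So the core contains only address bits, and its best predictor has error at least $c\theta$. The assumption on $k$ gives $\lfloor(k-\ell)/(t+1)\rfloor\ge k/(2(t+1))$, and the bound follows. ∎

**Corollary 15.** *Let $\mathcal C$ be a class of Boolean functions, each on finitely many variables, that is closed under restrictions and renaming. Suppose its $n$-variable members have total influence $o(n)$. The following are equivalent.*

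1. *For every $\beta>0$ there are $\varepsilon_0>0$ and $m$ such that, in every dimension, some mitigator using $m$ examples is $(\varepsilon_0,1/2)$-secure and has $\mathrm{err}(f)\le\beta$ on every target $f\in\mathcal C$.*
2. *For every $\beta>0$ there is a $k$ such that every $f\in\mathcal C$ is within distance $\beta$ of a $k$-junta.*

*Proof.* Statement 2 implies statement 1 by Theorem 4, applied to the class of all functions with $\varepsilon_0=\beta/k$ and then rescaling $\beta$.

Conversely, assume statement 1 and fix $f\in\mathcal C$. Letting $d\to\infty$ in Theorem 7 gives $\mathrm{opt}(f,J)\le4\beta$. A uniformly random fixing of the variables outside $J$ leaves a function of expected total influence $2\sum_{j\in J}I_j(f)\ge2\varepsilon_0|J|$. Hence some member of $\mathcal C$ on $|J|$ variables has at least this total influence. The hypothesis on $\mathcal C$ now bounds $|J|$ independently of $f$. ∎

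The influence hypothesis holds for monotone functions and halfspaces [O'D14], and for polynomial threshold functions of any fixed degree [Kan14]. It cannot be dropped: parities and their negations are far from small juntas, yet they can be self-corrected with constantly many queries and examples [BLR93].
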